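\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\simplex}{\mathcal{P}}
\newcommand{\Ew}{E_{\omega}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Convergence in a Repeated Non-atomic \\ Routing Game with Partial Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the repeated routing game of Zhu and Savla on parallel links, in which an i.i.d.\ state with finitely many values determines the latencies. A fixed fraction of the agents receives route recommendations, and disregards them at a rate proportional to its time-averaged regret. The other agents best respond to an exponentially smoothed forecast of this rate, with smoothing weights bounded away from zero. Zhu and Savla's theorem states that, for polynomial latencies and an obedient signal, the flow of the first group approaches the recommended flow almost surely. We give a short, self-contained proof, built on a bound for the conditional mean of the regret in each round. The proof covers all non-negative, continuous, non-decreasing latencies, and needs neither uniqueness nor continuity of the best response.
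\end{abstract}

\section{Introduction}
A navigation service that observes the state of a road network can use this knowledge to influence route choice. In \emph{information design} \cite{BM19}, the service commits to a signal that maps states to private recommendations. The signal is \emph{obedient} if no agent expects to gain by deviating while the others comply, and the resulting outcome is a Bayes correlated equilibrium \cite{BM16}. Obedience is a one-shot condition. It leaves open whether agents who start out skeptical, and who judge the service by experience, will come to comply.

Zhu and Savla \cite{ZS22} posed this question in a repeated game on parallel links. The agents who receive recommendations respond to their aggregate regret, by a rule related to regret matching \cite{HM00}. The others best respond to a forecast, much as in calibrated learning \cite{FV97}. The main result, \cite[Theorem~1]{ZS22}, is that for polynomial latencies and an obedient signal, non-compliance vanishes almost surely. The case of full participation was later examined in experiments \cite{ZS22exp}. Related results for non-atomic potential games \cite{KST} concern complete information and the empirical distribution of no-regret flows.

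The only proof of the theorem that we have seen is the one in \cite{ZS22}. It estimates the forecast error with the logarithmic integral, analyzes a convergent subsequence of the averaged regret, shows by parametric optimization that the best response is Lipschitz, and controls the terms outside the subsequence by induction. Our proof needs none of these steps. We split the regret of a \emph{single round} into three parts. The first is the mean regret that would arise if the forecast were correct, and it is non-positive by monotonicity of the latencies. The second is due to the forecast error, and it tends to zero. The third is a bounded martingale difference, and it averages to zero. This gives the theorem in the same model for all non-negative, continuous, non-decreasing latencies. The monotonicity idea already appears in \cite{ZS22}; our contribution is to use it round by round, at the forecast. Appendix~A gives a detailed comparison.

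The paper proceeds as follows. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:convergence} states the results. Section~\ref{sec:example} works out an example in which obedience holds with equality. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

We use the following notation. We write $[n]:=\{1,\ldots,n\}$ and $[r]^+:=\max(r,0)$. The set of non-negative vectors in $\mathbb{R}^n$ whose entries sum to $\lambda$ is $\simplex_n(\lambda)$. The symbol $\Ew$ denotes the average over the state $\omega$ under the prior, with all other variables held fixed.

\section{Model}
\label{sec:model}
The model is that of \cite{ZS22}, with weaker requirements on the latencies.

\subsection{Non-atomic Routing Game with Partial Signaling}
One unit of traffic travels over $n$ parallel links. The state $\omega$ lies in a finite set $\Omega$ and has a prior $\mu_0$ with full support. In state $\omega$, link $i$ has latency $\ell_{\omega,i}(f_i)$ when it carries flow $f_i$. We write $\ell_\omega(f)$ for the vector of these latencies.

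\begin{assumption}
\label{ass:latency}
Each $\ell_{\omega,i}$ is non-negative, continuous and non-decreasing on $[0,1]$.
\end{assumption}

The polynomial latencies of \cite{ZS22} satisfy this assumption. Let $M:=\max_{\omega,i}\ell_{\omega,i}(1)$.

A fraction $\nu\in(0,1]$ of the agents, the \emph{P-agents}, participates in signaling. The others are the \emph{B-agents}. A \emph{signal} is a family $\pi=\{\pi_\omega\in\simplex_n(1):\omega\in\Omega\}$, where $\pi_{\omega,i}$ is the share of P-agents who are advised to take link $i$ in state $\omega$. The recommended flow is thus $\nu\pi_\omega$.

\begin{remark}
In \cite{ZS22}, the factor $\nu$ is absorbed into $\pi_\omega$ in the definitions of a signal and of obedience, but is written separately in the dynamics, the main theorem and its proof. We write it separately throughout.
\end{remark}

\subsection{Repeated Game Setting}
The states $\omega(1),\omega(2),\ldots$ are i.i.d.\ with law $\mu_0$. A row-stochastic matrix $P$ with zero diagonal describes disobedience: of the P-agents who reject link $i$, a share $P_{ij}$ takes link $j$. If a fraction $\theta\in[0,1]$ of the P-agents disobeys in state $\omega$, then their flow is
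\begin{equation}
\label{eq:x}
x(\theta,\omega):=\nu\pi_\omega+\nu\theta\,(P^T-I)\pi_\omega\ \in\simplex_n(\nu).
\end{equation}
In round $k$, the disobeying fraction is $\theta(k)$, the flow of the P-agents is $x(k):=x(\theta(k),\omega(k))$, and the flow of the B-agents is $y(k)\in\simplex_n(1-\nu)$. These are determined as follows.

\subsubsection{Route choice model for P-agents}
The regret of round $k$ is the excess latency of the recommended links over their alternatives:
\begin{equation}
\label{eq:u}
u(k):=\pi_{\omega(k)}^T(I-P)\,\ell_{\omega(k)}\big(x(k)+y(k)\big).
\end{equation}
It is the difference of two weighted averages of latencies, so $|u(k)|\le M$. Starting from $m(1)\in[-m_{\max},m_{\max}]$, the averaged regret and the disobeying fraction are
\begin{equation}
\label{eq:m}
m(k+1)=\frac{m(1)+u(1)+\cdots+u(k)}{k+1},\qquad \theta(k)=\frac{[m(k)]^+}{m_{\max}}.
\end{equation}
As in \cite{ZS22}, the constant $m_{\max}>0$ is taken large enough that $\theta(k)\le 1$ always holds. Any $m_{\max}\ge M$ will do.

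\subsubsection{Route choice model for B-agents}
Starting from $\hat\theta(1)\in[0,1]$, the B-agents forecast $\theta(k)$ by
\begin{equation}
\label{eq:forecast}
\hat\theta(k+1)=\hat\theta(k)+\beta(k+1)\big(\theta(k)-\hat\theta(k)\big),
\end{equation}
where the given weights satisfy $0<\beta_{\min}\le\beta(k)\le1$. A flow $y\in\simplex_n(1-\nu)$ is a \emph{best response to} $\theta$ if it uses only links that minimize the expected latency $\Ew[\ell_{\omega,i}(x_i(\theta,\omega)+y_i)]$. Equivalently,
\begin{equation}
\label{eq:VI}
(y-z)^T\,\Ew\big[\ell_\omega(x(\theta,\omega)+y)\big]\le0\qquad\forall\,z\in\simplex_n(1-\nu).
\end{equation}
Best responses exist, since \eqref{eq:VI} is the first-order condition for minimizing the potential $\sum_i\int_0^{y_i}\Ew[\ell_{\omega,i}(x_i(\theta,\omega)+s)]\,\mathrm{d}s$ of \cite{BMW56} over $\simplex_n(1-\nu)$. The flow $y(k)$ is a best response to $\hat\theta(k)$. If there are several, it may be selected by any rule that depends only on $\omega(1),\ldots,\omega(k-1)$.

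\section{Convergence Analysis and Discussion}
\label{sec:convergence}
The signal $\pi$ is \emph{obedient} if there is a $y^*\in\simplex_n(1-\nu)$ such that the flows $f^*_\omega:=\nu\pi_\omega+y^*$ satisfy, for all $i,j\in[n]$,
\begin{subequations}
\label{eq:obedience}
\begin{align}
\Ew\big[\pi_{\omega,i}\big(\ell_{\omega,i}(f^*_{\omega,i})-\ell_{\omega,j}(f^*_{\omega,j})\big)\big]&\le0,\label{eq:obedience-P}\\
y_i^*\,\Ew\big[\ell_{\omega,i}(f^*_{\omega,i})-\ell_{\omega,j}(f^*_{\omega,j})\big]&\le0.\label{eq:obedience-B}
\end{align}
\end{subequations}
The pair $(\pi,y^*)$ is then a Bayes correlated equilibrium. Our analysis uses a single function, the mean regret of a round in which a fraction $\theta$ disobeys and the B-agents send the flow $y$:
\begin{equation}
\label{eq:g}
g(\theta,y):=\Ew\big[\pi_\omega^T(I-P)\,\ell_\omega(x(\theta,\omega)+y)\big],\qquad \theta\in[0,1],\ \ y\in\simplex_n(1-\nu).
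\end{equation}

We need two lemmas. The first says that the forecast becomes correct.

\begin{lemma}
\label{lem:forecast}
Under Assumption~\ref{ass:latency}, the dynamics \eqref{eq:x}--\eqref{eq:VI} satisfy $\theta(k)-\hat\theta(k)\to0$ along every sequence of states.
\end{lemma}

The second says that a correct forecast makes the mean regret non-positive, whatever the level of disobedience.

\begin{lemma}
\label{lem:sign}
Let Assumption~\ref{ass:latency} hold and let $\pi$ be obedient. If $y$ is a best response to $\theta\in[0,1]$, then $g(\theta,y)\le0$.
\end{lemma}

Together with the strong law of large numbers for martingales, they give the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:latency} hold and let $\pi$ be obedient. For every prior $\mu_0$, every $\nu\in(0,1]$, and all initial conditions $\hat\theta(1)\in[0,1]$ and $m(1)\in[-m_{\max},m_{\max}]$, the dynamics \eqref{eq:x}--\eqref{eq:VI} satisfy, almost surely, $\theta(k)\to0$, $\hat\theta(k)\to0$, and
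\[
\lim_{k\to\infty}\big(x_i(k)-\nu\pi_{\omega(k),i}\big)=0,\qquad i\in[n].
\]
\end{theorem}

For polynomial latencies, the case $\nu\in(0,1)$ gives \cite[Theorem~1]{ZS22}, and the case $\nu=1$ gives \cite[Proposition~1]{ZS22}. When the latencies are strictly increasing, the flow of the B-agents converges as well.

\begin{corollary}
\label{cor:total}
In the setting of Theorem~\ref{thm:main}, suppose that every $\ell_{\omega,i}$ is strictly increasing. Then, almost surely, $y(k)\to y^*$, and hence $x(k)+y(k)-f^*_{\omega(k)}\to0$.
\end{corollary}

\section{Example}
\label{sec:example}
The following example shows that disobedience, although it tends to zero, need not stop in finite time. Take $n=2$ and $\nu=1/2$, and let $\omega$ be uniform on $\{-1,+1\}$. Let
\[
\ell_{\omega,1}(f_1)=1+\omega+f_1,\qquad \ell_{\omega,2}(f_2)=1+f_2,\qquad \pi_\omega=(1,0)^T,
\]
with $m_{\max}\ge3$ and a constant weight $\beta\in(0,1)$. The matrix $P$ swaps the two links. All the inequalities in \eqref{eq:obedience} hold with equality for $y^*=(0,1/2)^T$.

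Here $x(k)=\frac12(1-\theta(k),\theta(k))^T$, and the best response is $y(k)=\frac12(\hat\theta(k),1-\hat\theta(k))^T$. Hence $u(k)=\omega(k)-(\theta(k)-\hat\theta(k))$. By \eqref{eq:forecast}, the forecast errors telescope in \eqref{eq:m}, which gives
\[
k\,m(k)=m(1)+\sum_{t=1}^{k-1}\omega(t)-\frac{\hat\theta(k)-\hat\theta(1)}{\beta}.
\]
So $k\,m(k)$ stays within a bounded distance of a simple random walk. Almost surely, therefore, $m(k)\to0$ while $\theta(k)>0$ infinitely often.

\section{Conclusion}
\label{sec:conclusion}
On parallel links with non-negative, continuous, non-decreasing latencies, convergence to compliance with an obedient signal follows from one monotonicity inequality, a contracting forecast error, and the strong law for martingales.

The proof uses the uniform time average in \eqref{eq:m}, a fixed participation rate, and the independence of the states. It does not cover the discounted averaging or the time-varying participation simulated in \cite{ZS22}. These variants, and correlated states, are natural subjects for further study.

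\appendix

\subsection{Connection to Earlier Arguments}
The statement of Lemma~\ref{lem:forecast} is \cite[Proposition~3]{ZS22}, and the error recursion in its proof also comes from there. We take an upper limit in the recursion instead of solving it.

Lemma~\ref{lem:sign} is proved by adding two variational inequalities and using monotonicity, as in the classical uniqueness argument for traffic equilibria \cite{Smith79}. Zhu and Savla use this device in step (c) of the proof of \cite[Lemma~1]{ZS22}. They carry it out by factoring polynomials, and apply it at a subsequential limit of $m(k)$. We apply it at $\hat\theta(k)$ in every round. The flow $y(k)$ is an exact best response to $\hat\theta(k)$, so we only ever vary the first argument of $g$. This is why the Lipschitz property in \cite[Lemma~2]{ZS22} is not needed. Controlling an average payoff through its one-round conditional means is a standard method in approachability and regret matching \cite{Blackwell56,HM00}, and with it no subsequence has to be extracted.

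The new route also treats a boundary case that the earlier argument leaves open. The proof of \cite[Theorem~1]{ZS22} shows that $m(k)$ is eventually negative, using tolerances proportional to the size of a subsequential limit of $m(k)$. It therefore needs this limit to be strictly negative, whereas the proof of \cite[Lemma~1]{ZS22} concludes only that it is non-positive. In the example of Section~\ref{sec:example}, the limit is zero and $m(k)$ is positive infinitely often.

No result of \cite{ZS22} is used below.

\subsection{Proof of Lemma~\ref{lem:forecast}}
The sequences $u(k)$ and $m(k)$ are bounded, so \eqref{eq:m} gives $m(k+1)-m(k)=\frac{u(k)-m(k)}{k+1}\to0$. Hence $\theta(k+1)-\theta(k)\to0$. By \eqref{eq:forecast}, the error $e(k):=\theta(k)-\hat\theta(k)\in[-1,1]$ satisfies
\[
e(k+1)=\big(1-\beta(k+1)\big)\,e(k)+\theta(k+1)-\theta(k).
\]
Thus $L:=\limsup_k|e(k)|$ is finite and satisfies $L\le(1-\beta_{\min})L$. So $L=0$.

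\subsection{Proof of Lemma~\ref{lem:sign}}
Multiplying \eqref{eq:obedience-P} by $P_{ij}$ and summing over $i$ and $j$ gives $g(0,y^*)\le0$. Condition \eqref{eq:obedience-B} says that $y^*$ is a best response to $0$. It suffices to show that $g(\theta,y)\le g(0,y^*)$.

Let $f_\omega:=x(\theta,\omega)+y$. By \eqref{eq:x}, $(f_\omega-f^*_\omega)^T=-\nu\theta\,\pi_\omega^T(I-P)+(y-y^*)^T$. Since the latencies are non-decreasing,
\begin{align}
0&\le\Ew\big[(f_\omega-f^*_\omega)^T\big(\ell_\omega(f_\omega)-\ell_\omega(f^*_\omega)\big)\big]\label{eq:monotone}\\
&=\nu\theta\big(g(0,y^*)-g(\theta,y)\big)+(y-y^*)^T\Ew[\ell_\omega(f_\omega)]+(y^*-y)^T\Ew[\ell_\omega(f^*_\omega)]\nonumber\\
&\le\nu\theta\big(g(0,y^*)-g(\theta,y)\big),\nonumber
\end{align}
where the last step is \eqref{eq:VI}, applied once to $y$ and once to $y^*$. If $\theta>0$, divide by $\nu\theta$. If $\theta=0$, the expectation in \eqref{eq:monotone} is zero, so each of its non-negative terms $(f_{\omega,i}-f^*_{\omega,i})(\ell_{\omega,i}(f_{\omega,i})-\ell_{\omega,i}(f^*_{\omega,i}))$ is zero. Then $\ell_\omega(f_\omega)=\ell_\omega(f^*_\omega)$ for every $\omega$, and so $g(0,y)=g(0,y^*)$.

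\subsection{Proof of Theorem~\ref{thm:main}}
Let $\F_k$ be the $\sigma$-field generated by $\omega(1),\ldots,\omega(k)$, with $\F_0$ trivial. Both $\theta(k)$ and $y(k)$ are $\F_{k-1}$-measurable, and $\omega(k)$ is independent of $\F_{k-1}$. Hence $E[u(k)\mid\F_{k-1}]=g(\theta(k),y(k))$. Write
\[
u(k)=g(\hat\theta(k),y(k))+\underbrace{g(\theta(k),y(k))-g(\hat\theta(k),y(k))}_{=:r(k)}+\underbrace{u(k)-g(\theta(k),y(k))}_{=:\xi(k)}.
\]
\begin{enumerate}
\item[(a)] The first term is non-positive by Lemma~\ref{lem:sign}, since $y(k)$ is a best response to $\hat\theta(k)$.
\item[(b)] $r(k)\to0$ by Lemma~\ref{lem:forecast}, since $g$ is continuous on a compact set and hence uniformly continuous.
\item[(c)] $\frac1k\sum_{t\le k}\xi(t)\to0$ almost surely, since the $\xi(k)$ are martingale differences bounded by $2M$.\footnote{This is the strong law for martingales \cite{HH80}: if $\xi(k)$ is $\F_k$-measurable, $E[\xi(k)\mid\F_{k-1}]=0$ and $|\xi(k)|\le C$ for all $k$, then $S_k:=\sum_{t\le k}\xi(t)$ satisfies $S_k/k\to0$ almost surely. We recall a classical proof. The $\xi(t)$ are orthogonal, so $E[S_k^2]\le C^2k$. Hence $\sum_j(S_{j^2}/j^2)^2$ has finite mean, and $S_{j^2}/j^2\to0$ almost surely. Finally, $|S_k-S_{j^2}|\le2Cj$ for $j^2\le k<(j+1)^2$.}
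\end{enumerate}
Substituting into \eqref{eq:m},
\[
m(k+1)\le\frac{1}{k+1}\Big(m(1)+\sum_{t=1}^kr(t)+\sum_{t=1}^k\xi(t)\Big)\longrightarrow0\qquad\text{almost surely.}
\]
So $\theta(k)=[m(k)]^+/m_{\max}\to0$ almost surely. Lemma~\ref{lem:forecast} then gives $\hat\theta(k)\to0$, and \eqref{eq:x} gives $|x_i(k)-\nu\pi_{\omega(k),i}|\le\theta(k)\to0$.

\subsection{Proof of Corollary~\ref{cor:total}}
Fix a sequence of states along which $\hat\theta(k)\to0$, and let $y$ be a limit point of $y(k)$. Passing to the limit in \eqref{eq:VI} shows that $y$ is a best response to $0$. The case $\theta=0$ in the proof of Lemma~\ref{lem:sign} gives $\ell_\omega(\nu\pi_\omega+y)=\ell_\omega(\nu\pi_\omega+y^*)$, so $y=y^*$ by strict monotonicity. Since $\simplex_n(1-\nu)$ is compact, $y(k)\to y^*$. The claim about the total flow now follows from Theorem~\ref{thm:main}.

\end{document}
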